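\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\Xp}{\mathbb{X}^{>}}
\newcommand{\Xpp}{\mathbb{X}^{\gg}}
\newcommand{\rhoq}{\rho^{\mathrm{q}}}
\DeclareMathOperator{\diag}{diag}

\title{Worst-case robustness of normalized passive realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every normalized realization of a minimal, strictly passive discrete-time system of order $n$ has a passivity radius within a factor $\cot\frac{\pi}{4n+4}$ of the optimal one, and we find the exact worst case for each order and each value of the optimal radius. The bound is certified by one explicit storage function, so it also covers time-varying and nonlinear perturbations. We further derive a bound in which the logarithm of a condition number replaces the order, and the corresponding bounds for normalized port-Hamiltonian systems.
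\end{abstract}

\section{Introduction}

The realizations of a passive transfer function differ widely in how far their coefficients can be perturbed before passivity is lost. This distance is the \emph{passivity radius} $\rho_\M$ of a realization $\M=\{A,B,C,D\}$. Mehrmann and Van Dooren \cite{MVd} studied it for systems
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $x_k\in\mathbb{C}^n$ and $u_k,y_k\in\mathbb{C}^m$, where $n,m\ge1$. They singled out the \emph{normalized} realizations, for which $\frac12\|x\|^2$ is a storage function. Each solution $X$ of the linear matrix inequality (LMI) for passivity produces such a realization. They proved that a suitable $X$ gives a radius of at least $\Xi$, a number that depends only on the transfer function.

In this paper we ask how fragile a normalized realization can be when $X$ is chosen badly. The lower bound of \cite{MVd} leaves this open, because it vanishes on the boundary of the solution set of the LMI. That boundary contains all solutions of the algebraic Riccati equation, which are the easiest ones to compute.

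We show that no choice of $X$ is very bad. Every minimal, strictly passive, normalized realization satisfies
\begin{equation}\label{eq:intro}
\Xi\,\tan\frac{\pi}{4n+4}\;\le\;\frac{\Xi}{\sigma_n(\Xi)}\;\le\;\rho_\M\;\le\;\Xi ,
\end{equation}
where $\sigma_n(\Xi)$ is the norm of the triangular matrix \eqref{eq:L}. The bound $\Xi/\sigma_n(\Xi)$ is the exact infimum for all $n$, $m$ and $\Xi$. Under the same assumptions we prove
\begin{equation}\label{eq:introlog}
\rho_\M\ge \frac{3\,\Xi}{5+2\ln\lambda_{\max}(X_-^{-1}X_+)},
\end{equation}
where $X_-$ and $X_+$ are the extremal solutions of the LMI. For each of the two lower bounds we construct a single storage function that serves all perturbations up to that size.

Earlier work aims at a good choice of $X$. The analytic center of the LMI is used in \cite{BMNV,BMV}. Optimal choices are derived in \cite{MVc,MVd}, computed efficiently in \cite{MiV}, and extended to descriptor systems in \cite{BPV}. We know of no earlier comparison with $\Xi$ that holds for all $X$.

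The closest results concern stability alone. Davies and Simon \cite{DS} proved that an $n\times n$ contraction satisfies $\|(zI-A)^{-1}\|\le\cot(\frac{\pi}{4n})/\operatorname{dist}(z,\operatorname{spec}A)$ for $|z|=1$. The sharp constant for a given spectral radius is in \cite{SZ}, see also \cite{Fou}. Our triangular matrix and our extremal state matrices are modelled on theirs. These estimates treat one matrix and one frequency at a time. For passivity, robustness at each frequency does not imply a common storage function, as Example~\ref{ex:gap} shows. We use instead the interpolation of quadratic norms by Pick functions, which goes back to \cite{Don,FL}, see also \cite{Ame}. The new step is the construction of a Pick function that yields the sharp constant. It also extends the resolvent bound of \cite{SZ} to families of contractions with a common quadratic decay estimate (Remark~\ref{rem:family}).

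Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:interp} builds robust storage functions. We prove \eqref{eq:intro} and its sharpness in Section~\ref{sec:min}, and \eqref{eq:introlog} in Section~\ref{sec:log}. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:ct} treats continuous-time systems.

\section{Passive systems and their passivity radii}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\imath$ for the imaginary unit, and $\|x\|_X^2:=x^\He Xx$ for $X=X^\He>0$. A model $\M$ has system matrix and transfer function
\[
\Sy:=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad \T(z):=C(zI-A)^{-1}B+D .
\]
The model with system matrix $\Sy+\Delta$, where $\Delta$ is complex, is denoted by $\M+\Delta$. Given $x$ and $u$, we always put $x^+:=Ax+Bu$ and $y:=Cx+Du$. Let $W(X,\M)$ be the Hermitian matrix of the form
\begin{equation}\label{eq:W}
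(x,u)\mapsto\|x\|_X^2-\|x^+\|_X^2+2\Re(u^\He y),
\end{equation}
and let
\[
\Xp:=\{X>0\mid W(X,\M)\ge0\},\qquad \Xpp:=\{X>0\mid W(X,\M)>0\}.
\]
The matrix $X$ is a \emph{Riccati solution} if $W(X,\M)$ and its lower right $m\times m$ block both have rank $m$.

A model, minimal or not, is \emph{strictly passive} if the eigenvalues of $A$ lie in the open unit disc and $\T(z)^\He+\T(z)>0$ for $|z|=1$. These models form an open set, which contains every model with $\Xpp\neq\emptyset$. For a minimal strictly passive model, $\Xp$ has a least element $X_-$ and a greatest element $X_+$ \cite{MVd,Wil}.

The model is \emph{normalized} if $I\in\Xp$, that is, if
\begin{equation}\label{eq:norm}
\|x^+\|^2\le\|x\|^2+2\Re(u^\He y)\qquad\text{for all }x,u .
\end{equation}
The transformed model $\M_T:=\{TAT^{-1},TB,CT^{-1},D\}$ is normalized exactly when $T^\He T\in\Xp$.

\begin{definition}
For a strictly passive model $\M$ and $X\in\Xpp$, the \emph{passivity radius}, the \emph{$X$-passivity radius} and the \emph{quadratic passivity radius} are
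\begin{gather*}
\rho_\M:=\inf\{\|\Delta\|\mid \M+\Delta\text{ is not strictly passive}\},\\
\rho_\M(X):=\inf\{\|\Delta\|\mid\det W(X,\M+\Delta)=0\},\qquad
\rhoq_\M:=\sup_{X\in\Xpp}\rho_\M(X).
\end{gather*}
\end{definition}

If $\|\Delta\|<\rho_\M(X)$, then $W(X,\M+\Delta)>0$ by continuity. Hence $\rhoq_\M\le\rho_\M$. The two numbers are identified in \cite[Lemma~4.2]{MVd}, but they can differ (Example~\ref{ex:gap}). We therefore prove our lower bounds for $\rhoq_\M$ and their sharpness for $\rho_\M$.

For $\xi<1$ and $r:=1-\xi$, the shifted model of \cite{MVd} is $\M_\xi:=\{A/r,B/r,C/r,(D-\xi I)/r\}$. Its transfer function is $(\T(rz)-\xi I)/r$. We call $Y>0$ a \emph{$\xi$-certificate} of $\M$ if $W(Y,\M_\xi)\ge0$, that is, if
\begin{equation}\label{eq:cert}
r^{-1}\|x^+\|_Y^2\le r\|x\|_Y^2+2\Re(u^\He y)-2\xi\|u\|^2\qquad\text{for all }x,u .
\end{equation}
For $\xi\ge0$ this implies $Y\in\Xp$. If $\M$ is minimal and strictly passive, we set
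\[
\Xi:=\sup\{\xi\in[0,1)\mid\M_\xi\text{ is strictly passive}\}.
\]
By \cite[Theorems 5.1, 5.5 and 5.6]{MVd}, we have $0<\Xi<1$, a $\Xi$-certificate $Y$ exists, and $\rho_{\M_T}\ge\Xi$ when $T^\He T=Y$. For $m=1$ and $0<\xi<1$, the minimum principle for harmonic functions gives a simple test. If $\M$ is minimal and
\begin{equation}\label{eq:test}
\operatorname{spec}A\subset\{|z|<1-\xi\},\qquad \min_{|z|=1-\xi}\Re\T(z)=\xi ,
\end{equation}
then $\M$ is strictly passive and $\Xi=\xi$.

Our upper bounds for $\rho_\M$ come from the following elementary lemma. It also shows that $\Xi$ is the right quantity to compare with.

\begin{lemma}\label{lem:upper}
If $\M$ is strictly passive, then
\begin{equation}\label{eq:var}
\rho_\M^2=\min\frac{\|x^+-zx\|^2+\|y-\hat y\|^2}{\|x\|^2+\|u\|^2},
\end{equation}
where $|z|=1$, $(x,u)\ne0$ and $\Re(u^\He\hat y)\le0$. If $\M$ is also minimal, then $\rho_\M\le\Xi$.
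\end{lemma}

\begin{proof}
Call such a quadruple $(z,x,u,\hat y)$ a \emph{witness} for a model if the numerator vanishes. A model with a witness is not strictly passive, since either $z$ is an eigenvalue of $A$, or $u\ne0$ and $\hat y=\T(z)u$. Conversely, every boundary point of the set of strictly passive models has a witness. If $A$ has an eigenvalue on the unit circle, take an eigenvector and $u=0$. Otherwise $\Re(u^\He\T(z)u)\le0$ for some $|z|=1$ and $u\neq0$, and we take $x=(zI-A)^{-1}Bu$.

The least value of $\|\Delta\|^2$ for which a given quadruple is a witness for $\M+\Delta$ is the quotient in \eqref{eq:var}, attained by a $\Delta$ of rank one. This proves \eqref{eq:var}.

The model $\M_\Xi$ is a boundary point. Let $(z,x,u,\tilde y)$ be a witness for it. For $\M$ this means $x^+=(1-\Xi)zx$ and $y=(1-\Xi)\tilde y+\Xi u$. With $\hat y=(1-\Xi)\tilde y$ the quotient equals $\Xi^2$.
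\end{proof}

Since perturbations of rank one suffice, the Frobenius norm gives the same value of $\rho_\M$.

\section{Interpolating storage functions}\label{sec:interp}

A normalized model with a $\xi$-certificate $Y$ has two storage functions, and each may be useless on its own. The identity need not satisfy the LMI strictly, and $Y$ may be arbitrarily ill-conditioned. We look for a function of $Y$ with the following property.

\begin{definition}
A matrix $Z>0$ is \emph{$\varrho$-robust} for $\M$ if there is a $\lambda>0$ such that, for all $x,u,e_x,e_y$,
\begin{equation}\label{eq:robust}
\|x^++e_x\|_Z^2-\|x\|_Z^2-2\Re\big(u^\He(y+e_y)\big)\le\lambda\big(\|e_x\|^2+\|e_y\|^2-\varrho^2\|x\|^2-\varrho^2\|u\|^2\big).
\end{equation}
\end{definition}

Taking $(e_x,e_y)=\Delta(x,u)$ gives $W(Z,\M+\Delta)>0$ for $\|\Delta\|<\varrho$, and so $\rhoq_\M\ge\rho_\M(Z)\ge\varrho$. More generally, add arbitrary errors to the two equations in \eqref{eq:system}, of joint norm at most $\varrho\|(x_k,u_k)\|$ at step $k$. Then $\frac12\|x\|_Z^2$ remains a storage function. The errors may depend on time and, nonlinearly, on the trajectory.

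Let $\Pk$ be the class of functions $f:(0,\infty)\to(0,\infty)$ that extend holomorphically to $\mathbb{C}\setminus(-\infty,0]$ with $\Im f(q)\ge0$ for $\Im q>0$. By \cite[Theorem~6.2]{SSV}, these are the nonzero finite functions
\begin{equation}\label{eq:pick}
f(q)=c_0+c_1q+\int_{(0,\infty)}\frac{q}{q+t}\,d\nu(t)
\end{equation}
with $c_0,c_1\ge0$ and a positive measure $\nu$. We also need the parallel sum formula \cite{AD}: for $P,Q>0$,
\begin{equation}\label{eq:par}
\|v\|^2_{(P^{-1}+Q^{-1})^{-1}}=\min_{v_0+v_1=v}\big(\|v_0\|_P^2+\|v_1\|_Q^2\big).
\end{equation}
The first lemma is the classical interpolation argument \cite{Don,FL}, carried out with inputs and outputs.

\begin{lemma}\label{lem:interp}
Let $\M$ be normalized, let $0<\xi<1$ and $r=1-\xi$, and let $Y$ be a $\xi$-certificate. Then, for all $f\in\Pk$ and all $x,u$,
\[
\|x^+\|^2_{f(Y/r)}\le\|x\|^2_{f(rY)}+2f(1)\Re(u^\He y)-2\xi f'(1)\|u\|^2 .
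\]
\end{lemma}

\begin{proof}
The inequality is linear in $f$. It is \eqref{eq:norm} for $f(q)=1$ and \eqref{eq:cert} for $f(q)=q$. By \eqref{eq:pick} it remains to treat $f(q)=q/(q+t)$. By \eqref{eq:par} we can write $x=x_0+x_1$ with
\[
\|x\|^2_{f(rY)}=\|x_0\|^2+t^{-1}r\|x_1\|_Y^2 .
\]
Put $u_0=u/(1+t)$ and $u_1=tu/(1+t)$, and let $x_i^+,y_i$ belong to $(x_i,u_i)$. Then $x^+=x_0^++x_1^+$ and $y=y_0+y_1$. We use \eqref{eq:par} once more, then \eqref{eq:norm} for $(x_0,u_0)$ and \eqref{eq:cert} for $(x_1,u_1)$:
\[
\|x^+\|^2_{f(Y/r)}\le\|x_0^+\|^2+\frac{\|x_1^+\|_Y^2}{tr}
\le\|x\|^2_{f(rY)}+\frac{2\Re(u^\He y)}{1+t}-\frac{2\xi t\|u\|^2}{(1+t)^2}.
\]
This is the claim, since $f(1)=1/(1+t)$ and $f'(1)=t/(1+t)^2$.
\end{proof}

Robustness now reduces to scalar inequalities, one for each eigenvalue of $Y$ and one for all inputs together.

\begin{lemma}\label{lem:scalar}
In the setting of Lemma~\ref{lem:interp}, suppose that $\varrho>0$ and $f\in\Pk$ satisfy
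\begin{align}
\big(f(rq)+\varrho\big)\big(f(q/r)^{-1}+\varrho\big)&\le1\qquad\text{for all }q\in\operatorname{spec}Y,\label{eq:state}\\
\varrho\big(1+f(1)^2\big)&\le 2\xi f'(1).\label{eq:port}
\end{align}
Then $Z:=(f(rY)+\varrho I)/f(1)$ is $\varrho$-robust for $\M$.
\end{lemma}

\begin{proof}
Put $p=f(1)$ and $P=pZ$. Condition \eqref{eq:state} says that $P\le(f(Y/r)^{-1}+\varrho I)^{-1}$. Together with \eqref{eq:par} this gives the first of the inequalities
\[
\|x^++e_x\|_P^2\le\|x^+\|^2_{f(Y/r)}+\varrho^{-1}\|e_x\|^2,\qquad
-2p\Re(u^\He e_y)\le\varrho p^2\|u\|^2+\varrho^{-1}\|e_y\|^2 ,
\]
and the second follows by completing a square. Adding them and applying Lemma~\ref{lem:interp}, we obtain
\[
\|x^++e_x\|_P^2-\|x\|_P^2-2p\Re\big(u^\He(y+e_y)\big)
\le\frac{\|e_x\|^2+\|e_y\|^2}{\varrho}-\varrho\|x\|^2-\big(2\xi f'(1)-\varrho p^2\big)\|u\|^2 .
\]
By \eqref{eq:port}, this implies \eqref{eq:robust} with $\lambda=1/(\varrho p)$.
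\end{proof}

To satisfy these conditions simultaneously, we pass to an angular variable in which contributions can be added. For $0\le\varrho<1$ put
\begin{equation}\label{eq:angles}
\gamma:=\arccos\frac\varrho2,\qquad \omega:=e^{\imath\gamma},\qquad \theta:=\pi-2\gamma,\qquad F(\alpha):=\frac{\sin\alpha}{\sin(\gamma-\alpha)} .
\end{equation}
Then $\varrho=2\sin(\theta/2)$ and $\omega^2=\varrho\omega-1$. The function $F:[0,\gamma)\to[0,\infty)$ is the inverse of the increasing function $a\mapsto\arg(1+a\omega)$. For $t>0$ and $0<\delta<\pi$ we also define
\[
\varphi_{t,\delta}(q):=\arg(t+qe^{\imath\delta})=\frac\delta2+\arctan\Big(\frac{q-t}{q+t}\tan\frac\delta2\Big),\qquad q>0 .
\]
This function increases from $0$ to $\delta$, and
\begin{equation}\label{eq:step}
\varphi_{t,\delta}(t/r)-\varphi_{t,\delta}(rt)=2\arctan\Big(\frac{1-r}{1+r}\tan\frac\delta2\Big),\qquad
t\varphi_{t,\delta}'(t)=\frac12\tan\frac\delta2 .
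\end{equation}

\begin{lemma}\label{lem:phase}
Let $\varphi$ be a nonconstant function in $\Pk$, or a nonempty finite sum of functions $\varphi_{t,\delta}$. Suppose that $\varphi<\gamma$ on $(0,\infty)$, and put $f:=F\circ\varphi$. Then
\begin{enumerate}
\item $f\in\Pk$,
\item the inequality in \eqref{eq:state} holds at every $q$ with $\varphi(q/r)-\varphi(rq)\ge\theta$,
\item $f'\ge(1+f^2)\varphi'$ on $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $E:=e^{2\imath\varphi}$ is holomorphic near $\{\Im q>0\}\cup(0,\infty)$, and $|E(q)|<1$ for $\Im q>0$. For nonconstant $\varphi\in\Pk$ this holds because $\Im\varphi>0$ there. In the other case $E$ is a product of factors $(t+qe^{\imath\delta})/(t+qe^{-\imath\delta})$, and
\[
|t+qe^{\imath\delta}|^2-|t+qe^{-\imath\delta}|^2=-4t\sin\delta\;\Im q .
\]
On $(0,\infty)$ we have $E=(1+f\omega)/(1+f\bar\omega)$, that is, $f=(E-1)/(\omega-\bar\omega E)$. This M\"obius map sends the unit disc onto the upper half plane. Its denominator does not vanish for $q>0$, since $0<\varphi<\gamma$. As $f>0$ on $(0,\infty)$, Schwarz reflection gives the first claim.

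From $\varrho=2\cos\gamma$ and $\theta=\pi-2\gamma$ we get, for $\alpha>0$ with $\alpha+\theta<\gamma$,
\[
F(\alpha)+\varrho=\frac{\sin(\alpha+\theta)}{\sin(\gamma-\alpha)},\qquad
\frac1{F(\alpha+\theta)}+\varrho=\frac{\sin(\gamma-\alpha)}{\sin(\alpha+\theta)} .
\]
Taking $\alpha=\varphi(rq)$ and using that $F$ increases, we obtain the second claim. Finally, differentiating $\varphi=\arg(1+f\omega)$ gives $f'\sin\gamma=(1+\varrho f+f^2)\varphi'$. Since $\varphi'\ge0$, the third claim follows.
\end{proof}

\section{Minimizing the passivity radius}\label{sec:min}

The worst case is governed by the $(n+1)\times(n+1)$ matrix
\begin{equation}\label{eq:L}
L_n(\xi):=\begin{bmatrix}
1\\
\sqrt{4-2\xi}&1\\
\sqrt{4-2\xi}&2-\xi&1\\
\vdots&\vdots&\ddots&\ddots\\
\sqrt{4-2\xi}&2-\xi&\cdots&2-\xi&1
\end{bmatrix},\qquad \sigma_n(\xi):=\|L_n(\xi)\|,\qquad 0\le\xi<1 .
\end{equation}
Its entries below the diagonal lie between $1$ and $2$. The norms of the two matrices in which they all equal $1$, or all equal $2$, are given in \cite[Theorems 4.3 and 2]{DS}. Entrywise comparison yields
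\begin{equation}\label{eq:sigma}
\frac{2n+3}{\pi}<\frac{1}{2\sin\frac{\pi}{4n+6}}\le\sigma_n(\xi)\le\sigma_n(0)=\cot\frac{\pi}{4n+4}<\frac{4(n+1)}{\pi}.
\end{equation}

We will spend an angle $\delta$ on each eigenvalue of $Y$ and an angle $\delta_0$ on the inputs. The next lemma, proved in Appendix~A, says that for $\varrho=\xi/\sigma_n(\xi)$ the total is exactly the available angle $\gamma$.

\begin{lemma}\label{lem:angles}
Let $0<\xi<1$, $r=1-\xi$, $\sigma=\sigma_n(\xi)$ and $\varrho=\xi/\sigma$. With the notation \eqref{eq:angles}, the positive angles
\[
\delta:=\arg\big(\sigma^2-1+(1+r)\sigma\omega\big),\qquad \delta_0:=\arg\big(\sigma^2-1+2\sigma\omega\big)
\]
satisfy
\[
n\delta+\delta_0=\gamma,\qquad \frac{1-r}{1+r}\tan\frac\delta2=\tan\frac\theta2 .
\]
\end{lemma}

\begin{theorem}\label{thm:cert}
Let $Y>0$ be an $n\times n$ matrix, let $0<\xi<1$, and put $\varrho=\xi/\sigma_n(\xi)$. There is a matrix $Z$, depending only on $Y$ and $\xi$, that is $\varrho$-robust for every normalized model with $\xi$-certificate $Y$.
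\end{theorem}

\begin{proof}
We use the notation of Lemma~\ref{lem:angles}. Let $q_1,\dots,q_n$ be the eigenvalues of $Y$, and put
\[
\varphi:=\varphi_{t,\delta_0}+\sum_{j=1}^n\varphi_{q_j,\delta},\qquad f:=F\circ\varphi ,
\]
with $t>0$ still to be chosen. Then $\varphi<\delta_0+n\delta=\gamma$, so $f\in\Pk$ by Lemma~\ref{lem:phase}. All summands are increasing. By \eqref{eq:step} and Lemma~\ref{lem:angles}, the summand $\varphi_{q_j,\delta}$ alone increases by $\theta$ between $rq_j$ and $q_j/r$. Hence \eqref{eq:state} holds for every $t$. By Lemma~\ref{lem:scalar}, it remains to choose $t$ so that \eqref{eq:port} holds.

Put $\alpha:=\sum_{j}\varphi_{q_j,\delta}(1)$, so that $0<\alpha<\alpha+\delta_0<\gamma$, and let
\[
a:=F(\alpha),\qquad b:=F(\alpha+\delta_0),\qquad b_0:=F(\delta_0)=\frac{2\sigma}{\sigma^2-1}=\tan\Big(2\arctan\frac1\sigma\Big).
\]
Comparing arguments, we see that $1+b\omega$ is a positive multiple of
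\[
(1+a\omega)(1+b_0\omega)=1-ab_0+(a+b_0+\varrho ab_0)\,\omega .
\]
Thus $ab_0<1$ and $b\ge(a+b_0)/(1-ab_0)$. By the addition formula for the tangent,
\begin{equation}\label{eq:chi}
\chi:=\arctan b-\arctan a\ge2\arctan\frac1\sigma .
\end{equation}

Now consider $g(q):=F(\alpha+\varphi_{t,\delta_0}(q))$. We have $f(1)=g(1)$ and $f'(1)\ge g'(1)$. The number $1+g(q)\omega$ is a positive multiple of $te^{\imath\alpha}+qe^{\imath(\alpha+\delta_0)}$, and therefore
\[
g(q)=\frac{a+bcq}{1+cq},\qquad c:=\frac{|1+a\omega|}{t\,|1+b\omega|}.
\]
Choose $t$ so that $c=|1+\imath a|/|1+\imath b|$. Then $1+\imath g(q)$ is a positive multiple of $e^{\imath\arctan a}+qe^{\imath\arctan b}$, which means $\arctan g(q)=\arctan a+\varphi_{1,\chi}(q)$. By \eqref{eq:step} and \eqref{eq:chi},
\[
\frac{f'(1)}{1+f(1)^2}\ge\frac{g'(1)}{1+g(1)^2}=\frac12\tan\frac\chi2\ge\frac1{2\sigma}=\frac{\varrho}{2\xi}.
\]
This is \eqref{eq:port}.
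\end{proof}

The function $f$ in this proof is real rational of degree at most $n+1$, so $Z$ is real when $Y$ is real. We can now answer the question of the introduction.

\begin{theorem}\label{thm:main}
Every minimal, strictly passive, normalized model of order $n$ satisfies
\begin{equation}\label{eq:main}
\Xi\,\tan\frac{\pi}{4n+4}\le\frac{\Xi}{\sigma_n(\Xi)}\le\rhoq_\M\le\rho_\M\le\Xi .
\end{equation}
For given $n,m\ge1$ and $\Xi\in(0,1)$, the infima of $\rhoq_\M$ and of $\rho_\M$ over these models both equal $\Xi/\sigma_n(\Xi)$. They do not change if we admit only real models for which $I$ is a Riccati solution.
\end{theorem}

\begin{proof}
The inequalities follow from \eqref{eq:sigma}, Theorem~\ref{thm:cert} applied to a $\Xi$-certificate, and Lemma~\ref{lem:upper}.

For the infimum it suffices to treat $m=1$, since we can append static channels $y_i=u_i$. Let $\Xi<\xi<1$, $r=1-\xi$, $s=\sqrt{1-r^2}$ and $\varepsilon>0$. Consider the following cascade of $n$ all-pass sections, with state components $x_1,\dots,x_n$:
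\begin{equation}\label{eq:cascade}
v_0=\sqrt{2\xi}\,u,\qquad
\begin{bmatrix}x_j^+\\ v_j\end{bmatrix}=\begin{bmatrix}r&s\\ s&-r\end{bmatrix}\begin{bmatrix}x_j\\ v_{j-1}\end{bmatrix},\qquad
y=\xi(1+\varepsilon^2)u-\varepsilon\sqrt{2\xi}\,v_n .
\end{equation}
Its transfer function
\[
\T(z)=\xi\big(1+\varepsilon^2-2\varepsilon\Theta(z)\big),\qquad \Theta(z):=\Big(\frac{1-rz}{z-r}\Big)^n,
\]
has degree $n$, so the model is minimal. The $2\times2$ matrix in \eqref{eq:cascade} is orthogonal, whence $\|x^+\|^2+|v_n|^2=\|x\|^2+|v_0|^2$ and
\[
\|x\|^2-\|x^+\|^2+2\Re(\bar uy)=|v_n-\varepsilon v_0|^2 .
\]
The model is thus normalized, and $I$ is a Riccati solution whenever $\varepsilon\neq(-r)^n$.

Since $|1-rz|^2-|z-r|^2=(1-r^2)(1-|z|^2)$, the maximum of $|\Theta|$ on the circle $|z|=1-\Xi$ is $H:=\Theta(1-\Xi)>1$. The minimum of $\Re\T$ on this circle is therefore $\xi(1+\varepsilon^2-2\varepsilon H)$. Let $\varepsilon$ be the smaller root of
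\[
\varepsilon^2-2H\varepsilon+1-\Xi/\xi=0 .
\]
By \eqref{eq:test}, the model is then strictly passive with the prescribed value $\Xi$. Moreover $0<\varepsilon^2\le1-\Xi/\xi$. As $\xi\downarrow\Xi$, the models converge to \eqref{eq:cascade} with $\xi=\Xi$ and $\varepsilon=0$, and eventually $\varepsilon<r^n$.

For the limit model put $h_0:=y=\Xi u$ and $h_j:=x_j-x_j^+$. Using $s^2=\Xi(2-\Xi)$ we find
\[
v_0=\sqrt{2/\Xi}\;h_0,\qquad v_j=v_{j-1}+\frac{s}{\Xi}h_j,\qquad \Xi x_j=h_j+sv_{j-1}.
\]
In other words, $\Xi\,[u,x_1,\dots,x_n]^\Tr=L_n(\Xi)h$. Choose $(x,u)$ so that $h$ is a dominant right singular vector of $L_n(\Xi)$. With $z=1$ and $\hat y=0$, the quotient in \eqref{eq:var} is then $\Xi^2/\sigma_n(\Xi)^2$. Using the same quadruple for the approximating models gives $\limsup_{\xi\downarrow\Xi}\rho_\M\le\Xi/\sigma_n(\Xi)$.
\end{proof}

Letting $\Xi\to0$ shows that $\tan\frac{\pi}{4n+4}$ is the best constant in \eqref{eq:main} that depends on $n$ alone.

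\begin{remark}\label{rem:family}
The matrix $Z$ in Theorem~\ref{thm:cert} does not depend on the model. It therefore remains valid under arbitrary switching among normalized models that share a $\xi$-certificate.

The proof also applies without inputs and outputs. Let $\mathcal{A}$ be a set of $n\times n$ contractions with $A^\He YA\le r^2Y$ for one $Y>0$ and one $r\in(0,1)$. Delete the first row and column of $L_n(1-r)$, and let $\sigma\le\cot\frac{\pi}{4n}$ be the norm of what remains. Appendix~A without the index $j=0$ gives $n\delta=\gamma$, and neither $\varphi_{t,\delta_0}$ nor \eqref{eq:port} is needed. We obtain one $Z>0$ with
\[
(A+\Delta)^\He Z(A+\Delta)<Z\qquad\text{for all }A\in\mathcal{A}\text{ and }\|\Delta\|<(1-r)/\sigma .
\]
For a single matrix, this is the bound of \cite{SZ} for the resolvent on the unit circle in terms of the spectral radius.
\end{remark}

\section{A bound that does not depend on the order}\label{sec:log}

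The proof of Theorem~\ref{thm:cert} spends a separate angle on each eigenvalue of $Y$. Eigenvalues of similar size can share one. Spreading the angle over an interval that contains the spectrum gives the next result.

\begin{theorem}\label{thm:log}
Let $\M$ be a normalized model with a $\xi$-certificate $Y$, where $0<\xi<1$. Let $\kappa$ be the spectral condition number of $\diag(Y,I_m)$. Then $\M$ has a $\varrho$-robust matrix $Z$, depending only on $Y$ and $\xi$, with
\[
\varrho=2\sin\frac{\pi\xi}{2(4+\xi+\ln\kappa)}\ge\frac{3\xi}{5+\ln\kappa}.
\]
\end{theorem}

\begin{proof}
Let $q_-\le1\le q_+$ be the extreme eigenvalues of $\diag(Y,I_m)$, and put
\begin{equation}\label{eq:psi}
\psi(q):=\int_{q_-}^{q_+}\frac{q}{q+t}\,\frac{dt}{t}+\frac{2q}{q+q_-}+\frac{2q}{q+q_+}.
\end{equation}
Then $\psi\in\Pk$ and $\psi<4+\ln\kappa$. For $q_-\le q\le q_+$,
\begin{equation}\label{eq:psiprime}
q\psi'(q)=1+\frac{q_-(q-q_-)}{(q+q_-)^2}+\frac{q(q_+-q)}{(q+q_+)^2}\ge1 .
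\end{equation}
With $r=1-\xi$ we have $(q+rt)(rq+t)\le\frac14(1+r)^2(q+t)^2$, and hence
\[
\frac{q/r}{q/r+t}-\frac{rq}{rq+t}=\frac{(1-r^2)qt}{(q+rt)(rq+t)}\ge\frac{2\xi\,qt}{(q+t)^2}.
\]
Applying this to each term of \eqref{eq:psi} gives $\psi(q/r)-\psi(rq)\ge2\xi q\psi'(q)\ge2\xi$ on $[q_-,q_+]$.

For the stated $\varrho$, the angle in \eqref{eq:angles} is $\theta=\pi\xi/(4+\xi+\ln\kappa)$. The function $\varphi:=\theta\psi/(2\xi)$ satisfies $\varphi<(\pi-\theta)/2=\gamma$, and $\varphi(q/r)-\varphi(rq)\ge\theta$ on the spectrum of $Y$. Also $2\xi\varphi'(1)\ge\theta\ge\varrho$. By Lemma~\ref{lem:phase}, $f=F\circ\varphi$ satisfies \eqref{eq:state} and \eqref{eq:port}, so Lemma~\ref{lem:scalar} applies. Finally, $\theta<\pi/3$ gives $\varrho\ge3\theta/\pi$ by concavity of the sine.
\end{proof}

The condition number can be bounded without knowing $Y$.

\begin{corollary}\label{cor:log}
Let $\M$ be minimal and strictly passive, and put $\kappa_\pm:=\lambda_{\max}(X_-^{-1}X_+)$. For every $X=T^\He T\in\Xp$,
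\[
\rhoq_{\M_T}\ge\frac{3\,\Xi}{5+2\ln\kappa_\pm}.
\]
For $X=X_-$ and $X=X_+$ the factor $2$ can be omitted.
\end{corollary}

\begin{proof}
If $Y$ is a $\Xi$-certificate of $\M$, then $T^{-\He}YT^{-1}$ is one of $\M_T$, and it has the eigenvalues of $X^{-1}Y$. Both $X$ and $Y$ lie between $X_-$ and $X_+\le\kappa_\pm X_-$, so these eigenvalues lie in $[\kappa_\pm^{-1},\kappa_\pm]$. They lie in $[1,\kappa_\pm]$ if $X=X_-$, and in $[\kappa_\pm^{-1},1]$ if $X=X_+$. Now apply Theorem~\ref{thm:log}.
\end{proof}

For instance, if $\kappa_\pm\le10^{16}$, then normalizing with $X_-$ or $X_+$ loses at most a factor $14$, whatever the order of the system.

\section{Two examples}\label{sec:ex}

The first example shows that Theorem~\ref{thm:log} is asymptotically sharp. It also shows that a small violation of \eqref{eq:norm} can make the radius exponentially small in $n$.

\begin{example}\label{ex:delay}
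Let $n\ge2$, $0<\xi<1$, $r=1-\xi$ and $d=\xi+r^{-n}$. The delay line
\[
x_1^+=u,\qquad x_{j+1}^+=x_j\quad(1\le j<n),\qquad y=x_n+du
\]
is a minimal realization of $d+z^{-n}$, and $\Xi=\xi$ by \eqref{eq:test}. It is normalized, because for $X=I$ the form \eqref{eq:W} equals $|x_n+u|^2+2(d-1)|u|^2$. The matrix $Y=\diag(r^{2j-n-1})_{j=1}^n$ is a $\Xi$-certificate, because the right side of \eqref{eq:cert} exceeds the left side by $|r^{n/2}x_n+r^{-n/2}u|^2$. Thus $\ln\kappa=2(n-1)\ln(1/r)$.

Taking $u=0$, $z=1$ and $\hat y=y$ in \eqref{eq:var}, and using \cite[Theorem~4.3]{DS}, we get
\[
\rho_\M\le\|(I-A)^{-1}\|^{-1}=2\sin\frac{\pi}{4n+2}<\frac{\pi\ln(1/r)}{\ln\kappa}.
\]
For $\xi=n^{-1/2}$ and $n\to\infty$, this upper bound and the lower bound $\varrho$ of Theorem~\ref{thm:log} are both asymptotic to $\pi\Xi/\ln\kappa$.

Now let $\eta>0$ and $\beta=(1+\eta)^{(1-n)/2}$. The model
\[
x_1^+=\beta u,\qquad x_{j+1}^+=(1+\eta)x_j,\qquad y=\beta x_n+du
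\]
has the same transfer function. It is nearly normalized, in that $I$ is a $(-\eta)$-certificate: the right side of \eqref{eq:cert} exceeds the left side by at least $|x_n+\beta u|^2$. But $x_j=(1+\eta)^{j-1}$ and $u=0$ in \eqref{eq:var} give $\rho_\M\le(1+\eta)^{1-n}$.
\end{example}

The second example separates the two radii. A lower bound for $\rhoq_\M$ is therefore a stronger statement than the same bound for $\rho_\M$, even for normalized models.

\begin{example}\label{ex:gap}
Let $n=2$, $m=1$ and
\[
\Sy=\frac1{10}\left[\begin{array}{cc|c}9&0&1\\0&-9&0\\\hline 0&1&1\end{array}\right],\qquad\text{so that}\qquad
W(I,\M)=\frac1{100}\begin{bmatrix}19&0&-9\\0&19&10\\-9&10&19\end{bmatrix}>0 .
\]
We claim that $\rhoq_\M\le0.06$ and $\rho_\M>0.061$.

For a quadruple in \eqref{eq:var}, put $h_j=10|x_j^+-zx_j|$ for $j=1,2$, and $h_0=10|y-\hat y|$. Let $\tau_1=1/|10z-9|$ and $\tau_2=1/|10z+9|$. Then $|x_2|=\tau_2h_2$ and $|x_1|\le\tau_1(|u|+h_1)$, while $\Re(\bar u\hat y)\le0$ gives $|u|\le|x_2|+h_0$. So, entrywise,
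\[
\begin{bmatrix}|x_2|\\|u|\\|x_1|\end{bmatrix}\le
\begin{bmatrix}\tau_2&0&0\\\tau_2&1&0\\\tau_1\tau_2&\tau_1&\tau_1\end{bmatrix}
\begin{bmatrix}h_2\\h_0\\h_1\end{bmatrix}.
\]
Both $\tau_j$ are at most $1$, and one of them is at most $0.1$. Splitting off the first column or the last row, we see that the squared norm of this matrix is at most $0.03+(3+\sqrt5)/2<2.65$. Hence $\rho_\M\ge1/(10\sqrt{2.65})>0.061$.

Suppose that $\rho_\M(Z)>\varrho:=0.06$ for some $Z\in\Xpp$. Every pair $(e_x,e_y)$ of norm at most $\varrho\|(x,u)\|$ equals $\Delta(x,u)$ for some $\|\Delta\|\le\varrho$, so the left side of \eqref{eq:robust} is nonpositive for all such pairs. By the S-procedure with one constraint \cite[Section~2.6.3]{BEFB}, \eqref{eq:robust} holds for all vectors with some $\lambda\ge0$. We test it with $u=1$ and $e_y=-0.06$.
\begin{itemize}
\item For $x=(1.5,\,0)$ and $e_x=(0.05,\,0)$ we have $x^++e_x=x$ and $y=0.1$. This gives $-0.08\le-0.0056\lambda$, so $\lambda<15$.
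\item For $x=(-\frac1{19},\,-1)$ and $e_x=(0,\,0.1)$ we have $x^++e_x=-x$ and $y=0$. This gives $0.12\le0.0064\lambda$, so $\lambda>18$.
\end{itemize}
The contradiction proves the claim.

This model is not minimal. However, minimal models are dense, the condition $W(I,\M)>0$ is open, and a perturbation $\Delta$ changes each radius by at most $\|\Delta\|$. So $\rhoq_\M<\rho_\M$ also occurs for minimal normalized models. By Theorem~\ref{thm:main}, the ratio $\rho_\M/\rhoq_\M$ of such models never exceeds $\cot\frac{\pi}{4n+4}$.
\end{example}

\section{The continuous-time case}\label{sec:ct}

For the system $\dot x=Ax+Bu$, $y=Cx+Du$, put
\[
N:=\begin{bmatrix}-A&-B\\C&D\end{bmatrix},\qquad \widehat X:=\diag(X,I_m),\qquad W(X,\M):=\widehat XN+N^\He\widehat X .
\]
Strict passivity now means that the eigenvalues of $A$ lie in the open left half plane and that $\T^\He+\T>0$ on the imaginary axis, including infinity. The radii are defined as before. The condition $N+N^\He\ge0$ describes the \emph{normalized port-Hamiltonian} models, whose Hamiltonian is $\frac12\|x\|^2$.

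For a minimal strictly passive model, let $\Xi_c$ be the supremum of all $\xi$ for which $N-\xi I$ describes a strictly passive model. This is half of the parameter $\Xi$ of \cite{MVc}. The perturbation $-\Xi_cI$ of $N$ shows that $\rho_\M\le\Xi_c$. By \cite[Theorem~4.4]{MVc} there is a $Y>0$ with $W(Y,\M)\ge2\Xi_c\widehat Y$. Let $\kappa$ be the spectral condition number of $\widehat Y$.

\begin{theorem}\label{thm:ct}
Every minimal, strictly passive, normalized port-Hamiltonian model of order $n$ satisfies
\[
\Xi_c\max\Big\{\tan\frac{\pi}{4n+4},\ \frac{\pi}{4+\ln\kappa}\Big\}\le\rhoq_\M\le\rho_\M\le\Xi_c .
\]
For each $n$, the infimum of $\rho_\M/\Xi_c$ over these models is $\tan\frac{\pi}{4n+4}$.
\end{theorem}

\begin{proof}
For $f\in\Pk$ and $P:=f(\widehat Y)$ we have
\begin{equation}\label{eq:ct}
PN+N^\He P\ge2\Xi_c\widehat Yf'(\widehat Y).
\end{equation}
This holds by assumption for $f(q)=1$ and $f(q)=q$. For $f(q)=q/(q+t)$ it follows from
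\[
(\widehat Y+tI)(PN+N^\He P)(\widehat Y+tI)=\widehat Y(N+N^\He)\widehat Y+tW(Y,\M)\ge2t\,\Xi_c\widehat Y ,
\]
and \eqref{eq:pick} gives the general case.

We use the first part of Lemma~\ref{lem:phase} with $\gamma=\pi/2$, so that $f=\tan\varphi$. If $2q\varphi'(q)\ge c>0$ on the spectrum of $\widehat Y$, then \eqref{eq:ct} gives $PN+N^\He P\ge c\,\Xi_c(I+P^2)$. Every perturbation $\Delta$ of $N$ satisfies $P\Delta+\Delta^\He P\ge-\|\Delta\|(I+P^2)$. Hence $Z=f(Y)/f(1)$ has $\rho_\M(Z)\ge c\,\Xi_c$. Let $q_0=1$, and let $q_1,\dots,q_n$ be the eigenvalues of $Y$. By \eqref{eq:step} and \eqref{eq:psiprime}, the two stated values of $c$ are obtained from
\[
\varphi=\sum_{j=0}^n\varphi_{q_j,\,\pi/(2n+2)}\qquad\text{and}\qquad\varphi=\frac{\pi\,\psi}{2(4+\ln\kappa)} .
\]

For the infimum take $m=1$ and $N_0=L_n(0)^\Tr$. All entries of $N_0+N_0^\Tr$ equal $2$, so this matrix is positive semidefinite. Here $C=0$, $D=1$, and $-1$ is the only eigenvalue of $A$. Thus $N_0-\xi I$ describes a strictly passive model for every $\xi<1$. The inverse of $N_0$ is $JN_0J$ with $J=\diag(1,-1,1,\dots)$, so its norm is $\cot\frac{\pi}{4n+4}$.

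Approximate $N_0$ by minimal models with $N+N^\He>0$. Since strict passivity is an open condition, $\liminf\Xi_c\ge1$. A strictly passive model has $\det N=\det(-A)\det\T(0)\ne0$. Therefore $\rho_\M\le\|N^{-1}\|^{-1}$, which tends to $\tan\frac{\pi}{4n+4}$.
\end{proof}

\section{Conclusion}

For minimal strictly passive systems, normalization alone secures the optimal passivity radius up to a factor smaller than $4(n+1)/\pi$, in discrete and in continuous time. We have determined the exact worst-case factor in both settings. The loss is also at most logarithmic in the condition number of an optimal certificate, so it can be large only when the solutions of the LMI differ by many orders of magnitude. All these lower bounds are certified by a single storage function, which is an explicit matrix function of an optimal certificate.

\section*{Appendix A}

Here we prove Lemma~\ref{lem:angles}. Put $\mu:=\sigma^2-1+(1+r)\sigma\omega$. Since $\sigma>1$, the angles $\delta=\arg\mu$ and $\delta_0$ lie in $(0,\gamma)$. From $2\sigma\cos\gamma=\sigma\varrho=1-r$ we obtain
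\[
\mu=\Big(\sigma\sin\gamma+\imath\,\frac{1+r}2\Big)^2,\qquad\text{so}\qquad
\tan\frac\delta2=\frac{1+r}{2\sigma\sin\gamma}=\frac{1+r}{1-r}\cot\gamma .
\]
As $\cot\gamma=\tan(\theta/2)$, this is the second identity.

For the first, index the rows and columns of $L:=L_n(\xi)$ by $0,\dots,n$. Let $r_0=1$, let $r_j=r$ for $j\ge1$, and put $w_j=\sqrt{1+r_j}$. Then $L_{ij}=w_iw_j$ for $i>j$. All entries of $L^\Tr L$ are positive. By Perron's theorem there are entrywise positive vectors $v,\tilde v$ with $Lv=\sigma\tilde v$ and $L^\Tr\tilde v=\sigma v$. For $j=0,\dots,n+1$ define
\[
a_j:=\sum_{i<j}w_iv_i,\qquad b_j:=\sum_{i\ge j}w_i\tilde v_i,\qquad \zeta_j:=b_j+a_j\omega .
\]
For $0\le j\le n$, the singular vector equations read $\sigma\tilde v_j-v_j=w_ja_j$ and $r_j\tilde v_j+\sigma v_j=w_jb_j$. Solving them gives
\[
(\sigma^2+r_j)v_j=w_j(\sigma b_j-r_ja_j),\qquad(\sigma^2+r_j)\tilde v_j=w_j(\sigma a_j+b_j).
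\]
Since $a_{j+1}=a_j+w_jv_j$ and $b_{j+1}=b_j-w_j\tilde v_j$, it follows that
\begin{align*}
(\sigma^2+r_j)a_{j+1}&=(\sigma^2-r_j^2)a_j+(1+r_j)\sigma b_j,\\
(\sigma^2+r_j)b_{j+1}&=(\sigma^2-1)b_j-(1+r_j)\sigma a_j .
\end{align*}
For $j=0$ we have $a_0=0$, and so $\arg\zeta_1=\delta_0$. For $j\ge1$ we use $\omega^2=\varrho\omega-1$ and $\sigma\varrho=1-r$, which give $\mu\omega=(\sigma^2-r^2)\omega-(1+r)\sigma$. The recursion then becomes
\[
(\sigma^2+r)\zeta_{j+1}=\mu\zeta_j .
\]
All $\zeta_j$ are nonzero and lie in the sector $0\le\arg\zeta\le\gamma<\pi/2$. Hence $\arg\zeta_{j+1}=\arg\zeta_j+\delta$ for $1\le j\le n$. Finally $b_{n+1}=0$, and therefore $\gamma=\arg\zeta_{n+1}=\delta_0+n\delta$. \qed

\begin{thebibliography}{99}

\bibitem{Ame} Y. Ameur. Interpolation between Hilbert spaces. arXiv:1401.6090.

\bibitem{AD} W.\,N. Anderson and R.\,J. Duffin. Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.}, 26:576--594, 1969.

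\bibitem{BMNV} D. Bankmann, V. Mehrmann, Y. Nesterov, and P. Van Dooren. Computation of the analytic center of the solution set of the linear matrix inequality arising in continuous- and discrete-time passivity analysis. arXiv:1904.08202.

\bibitem{BMV} C. Beattie, V. Mehrmann, and P. Van Dooren. Robust port-Hamiltonian representations of passive systems. arXiv:1801.05018.

\bibitem{BPV} P. Benner, A. Prajapati, and P. Van Dooren. Robust forms for passive descriptor systems. arXiv:2609.39465.

\bibitem{BEFB} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, Philadelphia, 1994.

\bibitem{DS} E.\,B. Davies and B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. \emph{J. Approx. Theory}, 141:189--213, 2006. Numbering as in arXiv:math/0603098.

\bibitem{Don} W.\,F. Donoghue. The interpolation of quadratic norms. \emph{Acta Math.}, 118:251--270, 1967.

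\bibitem{FL} C. Foia\c{s} and J.-L. Lions. Sur certains th\'eor\`emes d'interpolation. \emph{Acta Sci. Math. (Szeged)}, 22:269--282, 1961.

\bibitem{Fou} K. Fouchet. Sharp estimate on the resolvent of a finite-dimensional contraction. arXiv:2505.12901.

\bibitem{MVc} V. Mehrmann and P. Van Dooren. Optimal robustness of port-Hamiltonian systems. \emph{SIAM J. Matrix Anal. Appl.}, 41:134--151, 2020. Numbering as in arXiv:1904.13326.

\bibitem{MVd} V. Mehrmann and P. Van Dooren. Optimal robustness of passive discrete-time systems. \emph{IMA J. Math. Control Inform.}, 37:1248--1269, 2020. Numbering as in arXiv:1909.06871.

\bibitem{MiV} T. Mitchell and P. Van Dooren. Root-max problems, hybrid expansion-contraction, and quadratically convergent optimization of passive systems. arXiv:2109.00974.

\bibitem{SSV} R.\,L. Schilling, R. Song, and Z. Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}. De Gruyter, Berlin, second edition, 2012.

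\bibitem{SZ} O. Szehr and R. Zarouf. Optimal estimates for condition numbers and norms of resolvents in terms of the spectrum. arXiv:1501.07007.

\bibitem{Wil} J.\,C. Willems. Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates. \emph{Arch. Ration. Mech. Anal.}, 45:352--393, 1972.

\end{thebibliography}

\end{document}
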